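\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{\bf Low-rank quasi-posteriors in bilinear regression:\\ from NP-hardness to polynomial-time sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether low-rank quasi-Bayesian estimators for bilinear regression can be computed. For the spectral scaled Student prior the answer is no. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm samples the quasi-posterior or approximates its mean, even with a complete response, a well-specified model and a well-conditioned design. We then place the same Student law on one factor of the whitened coefficient matrix. The new quasi-posterior still satisfies a rank-adaptive oracle inequality and contracts at the same rate. Its mean can be computed deterministically, and it can be sampled, in polynomial time for every design and every rank. The method extends to inductive matrix completion under product sampling. The main tool is a polynomial-time algorithm for the normalizing constant of the real matrix Bingham distribution of any rank, together with a polynomial-time sampler for that distribution.
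\end{abstract}

\section{Introduction}

Bilinear regression, or the growth curve model \cite{potthoff,vonrosen}, explains a response matrix through covariates attached to its rows and to its columns. When only some responses are seen, it becomes inductive matrix completion \cite{jain,zilber}. Mai \cite{mai} treated both problems with a quasi-posterior built on the spectral scaled Student prior of \cite{dalalyan}. He proved oracle inequalities and contraction at a rate that adapts to the unknown rank, and he proposed Langevin Monte Carlo for the computation. His theorems concern the exact quasi-posterior. They do not say whether any algorithm reaches it in reasonable time.

This gap is common in Bayesian low-rank estimation. Rank-penalized least squares is rate-optimal and costs one singular value decomposition \cite{bunea,giraud}. Bayesian procedures that average over ranks rely on Markov chains or Laplace approximations, with no bound on the cost of a given accuracy \cite{geweke,minka,hoff07}. The guarantees we know of concern spiked models of rank one \cite{montanariwu,gheissari}, or a nuclear-norm prior, to which log-concave sampling tools apply \cite{tolbert}.

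We prove two results. The first is that the quasi-posterior of \cite{mai} is NP-hard to sample, and its mean is NP-hard to approximate, already for reduced rank regression with no missing data. Variance component likelihoods are known to have several modes \cite{gross}. We show that in the matrix case the modes can encode an exact cover problem.

The second result is that a change of prior removes the obstacle. We whiten the coefficient matrix and write it as a Gaussian factor times a Student factor. The quasi-posterior is not log-concave, and it keeps statistical guarantees of the form proved in \cite{mai}. It can be sampled to accuracy $\varepsilon$ in time polynomial in the dimensions, the signal-to-noise ratio and $\log(1/\varepsilon)$. No assumption is needed on the design, the rank or the separation of the singular values.

The algorithm rests on a result of independent interest. The matrix Bingham distribution has density proportional to $\exp\tr(SP)$ on the rank-$r$ orthogonal projections $P$ of $\R^K$. It is a standard model for random subspaces \cite{hoff09}, and it is the exponential mechanism for private principal component analysis \cite{chaudhuri}. Its normalizing constant is usually approximated by series over partitions \cite{koev} or by saddlepoint methods \cite{kume}. Polynomial-time algorithms exist for $r=1$ \cite{ge} and for complex projections \cite{lv,lmv}, where the Harish-Chandra formula and Gelfand--Tsetlin polytopes are available. We give polynomial-time algorithms for the constant and for sampling in the real case, for every $r$. To our knowledge they are the first.

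Several ingredients are borrowed. The constant is written as the density of a Gram matrix, as in \cite{kume}. We then pass to an invariant dual integral and apply de Bruijn's formula \cite{debruijn}. Dual integrals of this kind appear in \cite{onatski}, and \cite{wirtz} used this route to find Pfaffian structure for real correlated Wishart matrices. Sampling by simulating further observations is the idea behind algorithmic stochastic localization \cite{ams} and predictive resampling \cite{fong}.

Section \ref{sc_blr} states the results for bilinear regression and Section \ref{sc_imc} treats inductive matrix completion. Section \ref{sc_comp} presents the algorithms. Section \ref{sc_disc} lists what remains open. The proofs are in Appendix \ref{sc_proofs}.

\subsection{Notations}
We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the operator, Frobenius and entrywise sup norms, $\langle A,B\rangle=\tr(A\T B)$, and $\Pf$ for the Pfaffian. A projection is always an orthogonal projection. The multivariate gamma function is $\Gamma_r(a)=\pi^{r(r-1)/4}\prod_{j=0}^{r-1}\Gamma(a-j/2)$. The letter $c$ denotes a positive constant that may change from line to line. Deterministic algorithms are measured in bit operations. Samplers are described with real arithmetic and exact Gaussian and uniform variables; Appendix \ref{sc_impl} treats finite precision.

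\section{Bilinear regression}\label{sc_blr}

\subsection{Model}
We observe $X\in\R^{n\times p}$, $Z\in\R^{k\times q}$ and
\begin{equation}\label{model}
Y=XM^*Z+E,
\end{equation}
where $M^*\in\R^{p\times k}$ is unknown and $E$ is centered noise. The target is $XM^*Z$. We may therefore drop redundant covariates and assume that $X$ has rank $p$ and $Z$ has rank $k$. The whitened parameter and data are
\begin{equation}\label{white}
\Theta=(X\T X)^{1/2}M(ZZ\T)^{1/2},\qquad D=(X\T X)^{-1/2}X\T YZ\T(ZZ\T)^{-1/2}.
\end{equation}
Then $\|XMZ\|_F=\|\Theta\|_F$, and $\|Y-XMZ\|_F^2-\|D-\Theta\|_F^2$ does not depend on $M$.

\subsection{Prior specification}\label{sc_prior}
The quasi-posterior of \cite{mai} is
\begin{equation}\label{student}
\widehat\rho_\lambda(dM)\propto\exp\Bigl(-\frac{\lambda}{nq}\|Y-\Pi_C(XMZ)\|_F^2\Bigr)\det(\tau^2\I_k+M\T M)^{-(p+k+2)/2}\,dM,
\end{equation}
where $\Pi_C$ clips each entry to $[-C,C]$. The estimator is the mean of $\Pi_C(XMZ)$ under $\widehat\rho_\lambda$.

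Our alternative has one parameter $v>0$, which plays the role of the noise variance. The \emph{factor Student prior} $\pi_v$ is the law of $\Theta=\sqrt v\,UV\T$, generated as follows.
\begin{itemize}
\item Draw $r\in\{0,\dots,\min(p,k)\}$ with probability proportional to $e^{-r(p+k)}$. If $r=0$, then $\Theta=0$.
\item Draw $U\in\R^{p\times r}$ with independent standard Gaussian entries.
\item Independently, draw $V\in\R^{k\times r}$ with density proportional to $\det(\I_r+V\T V)^{-(k+r+2)/2}$.
\end{itemize}
Thus $V$ follows the spectral scaled Student law with $\tau=1$. The quasi-posterior is
\begin{equation}\label{post}
\rho_v(d\Theta)\propto\exp\Bigl(-\frac{\|D-\Theta\|_F^2}{2v}\Bigr)\pi_v(d\Theta).
\end{equation}
Through \eqref{white} it is also a law on $M$, whose mean we denote by $\widehat M_v$. It is the Bayesian posterior when the entries of $E$ are independent $\mathcal N(0,v)$. Whitening by the design is the idea of Zellner's $g$-prior \cite{zellner}. Tying a heavy-tailed scale to the noise level, so that the shrinkage factor has a beta law, goes back to Strawderman \cite{strawderman}.

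\subsection{Theoretical results}
We start with \eqref{student}. Fix rational numbers $C>0$, $\sigma\ge0$ and $\kappa>0$ with $2\kappa\sigma^2\le1$. Call an instance of \eqref{model} \emph{$c_0$-regular} if
\begin{itemize}
\item $k=q\le p\le n$, $Z=\I_k$, and the singular values of $X$ lie in $[1/c_0,c_0]$;
\item $\rank(M^*)\le\sqrt k$ and $\|XM^*\|_\infty\le C$;
\item the entries of $E$ are independent $\mathcal N(0,\sigma^2)$.
\end{itemize}

\begin{theorem}\label{th_hard}
Let $\lambda=\kappa nq$, and let $\tau\in[n^{-3},1]$ be any function of the design. There is a constant $c_0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm with input $(X,Y)$ performs either of these tasks on all $c_0$-regular instances:
\begin{enumerate}
\item[(i)] with probability at least $0.9$, return a matrix within $1/n$ of $\int\Pi_C(XMZ)\widehat\rho_\lambda(dM)$ in sup norm;
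\item[(ii)] return a matrix whose law given $Y$ is within total variation distance $0.1$ of $\widehat\rho_\lambda$, on average over $E$.
\end{enumerate}
\end{theorem}

The values $\lambda^*$ and $\tau^*$ of \cite[Theorem 1]{mai} are covered, and so is the Bayesian choice $\lambda=nq/(2\sigma^2)$. Under the same complexity assumption, Langevin Monte Carlo and its Metropolis-adjusted version cannot converge in polynomial time on all regular instances, from any efficiently computable starting point.

The factor Student prior behaves very differently.

\begin{theorem}\label{th_easy}
Let $X,Z,Y$ and $v>0$ be arbitrary, and let $\varepsilon\in(0,1)$. In time polynomial in the input length, $\|D\|^2/v$ and $\log(1/\varepsilon)$, one can
\begin{enumerate}
\item[(i)] compute deterministically, within $\varepsilon$, the matrix $X\widehat M_vZ$ and the probability under $\rho_v$ of each rank;
\item[(ii)] draw a matrix whose law is within total variation distance $\varepsilon$ of $\rho_v$.
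\end{enumerate}
\end{theorem}

Since $\|D\|\le\|Y\|_F$, the time is polynomial in the dimensions whenever the entries of $Y/\sqrt v$ are polynomially bounded. This includes the instances of Theorem \ref{th_hard}. The degree of the polynomial does not depend on the rank.

It remains to check that the statistical guarantees survive.

\begin{assume}\label{as_noise}
For every $A\in\R^{n\times q}$, $\E\exp\langle A,E\rangle\le\exp(\sigma^2\|A\|_F^2/2)$.
\end{assume}

This allows dependent noise, such as independent Gaussian rows with an unknown dispersion matrix of norm at most $\sigma^2$. For $\delta\in(0,1]$ and a large absolute constant $c_1$, put
\begin{equation}\label{rate}
\mathcal R=\inf_{\bar M}\Bigl\{(1+\delta)\|X(\bar M-M^*)Z\|_F^2+c_1v\rank(\bar M)(p+k)\log\Bigl(\frac k\delta\Bigl(2+\frac{\|X\bar MZ\|_F}{\sqrt v}\Bigr)\Bigr)\Bigr\}+c_1v .
\end{equation}

\begin{theorem}\label{th_stat}
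Under Assumption \ref{as_noise}, let $v\ge312\sigma^2/\delta$. With probability at least $1-e^{-(p+k)}$,
\[
\|X(\widehat M_v-M^*)Z\|_F^2\le\mathcal R,\qquad
\rho_v\bigl(\|X(M-M^*)Z\|_F^2>\mathcal R+3vt\bigr)\le e^{-t}\quad\text{for all }t>0 .
\]
\end{theorem}

These bounds have the form of Theorems 1 and 2 of \cite{mai}, which assume independent sub-exponential noise. Here no bound on $\|XM^*Z\|_\infty$ is needed, and the conditioning of $X$ and $Z$ does not appear.

\section{Inductive matrix completion}\label{sc_imc}

\subsection{Model and method}
We now observe $m$ independent pairs $(\mathcal I_t,Y_t)$ with $Y_t=(XM^*Z)_{\mathcal I_t}+\mathcal E_t$. The index $\mathcal I_t=(i_t,j_t)$ has law $\Pi$, and $\|A\|_{F,\Pi}^2=\sum_{i,j}\Pi_{ij}A_{ij}^2$.

\begin{assume}\label{as_imc}
The law $\Pi=\mu\otimes\nu$ is a known product measure, and $\|XM^*Z\|_\infty\le C$. The $\mathcal E_t$ are centered, independent of the indices, and satisfy $\E|\mathcal E_t|^l\le\sigma^2l!\,\xi^{l-2}/2$ for $l\ge2$.
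\end{assume}

Let $x_i$ be the rows of $X$ and $z_j$ the columns of $Z$. Put $\Sigma_X=\sum_i\mu_ix_ix_i\T$ and $\Sigma_Z=\sum_j\nu_jz_jz_j\T$; as before we may assume both invertible. With $\tilde x_i=\Sigma_X^{-1/2}x_i$ and $\tilde z_j=\Sigma_Z^{-1/2}z_j$, replace \eqref{white} by
\[
\Theta=\Sigma_X^{1/2}M\Sigma_Z^{1/2},\qquad D=\frac1m\sum_{t=1}^mY_t\,\tilde x_{i_t}\tilde z_{j_t}\T ,
\]
and define $\rho_v$ and $\widehat M_v$ by \eqref{post}. This replaces the quadratic term of the empirical risk by its expectation, as in \cite{klt}.

\subsection{Theoretical results}
\begin{theorem}\label{th_imc}
Theorem \ref{th_easy} holds for this quasi-posterior. Moreover, let Assumption \ref{as_imc} hold, let $\alpha\in(0,1)$, and put $L=\log(2(p+k)/\alpha)$ and $\omega=\max_{i,j}\|\tilde x_i\|\|\tilde z_j\|$. Suppose that $m\ge\omega^2L/(p+k)$, and take $v=c_2(C+\sigma+\xi)^2L/(\delta m)$ for a large absolute constant $c_2$. Then both bounds of Theorem \ref{th_stat} hold with probability at least $1-\alpha$, with $\|\cdot\|_{F,\Pi}$ in place of $\|\cdot\|_F$ there and in \eqref{rate}.
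\end{theorem}

\begin{remark}
The rate is $\rank(M^*)(p+k)/m$, with one more logarithmic factor than in \cite[Theorem 3]{mai}, where $\Pi$ is arbitrary. For ordinary matrix completion with uniform sampling, $m\ge\min(n,q)L$ suffices.
\end{remark}

\section{Computation}\label{sc_comp}

\subsection{Reduction to the Bingham distribution}
For a symmetric $S\in\R^{K\times K}$, put
\[
\Phi_{K,r}(S)=\int e^{\tr(SP)}\,dP,
\]
where $dP$ is the uniform law on projections of rank $r$. This is the hypergeometric function ${}_1F_1(r/2;K/2;S)$ of a real matrix argument. The Bingham distribution $\mathcal B_{K,r}(S)$ has density $e^{\tr(SP)}/\Phi_{K,r}(S)$.

\begin{lemma}\label{lm_red}
Let $K_r=p+k+r+2$, and let $S_r$ be the $K_r\times K_r$ matrix with upper left block $D\T D/(2v)$ and zeros elsewhere. Put $\gamma_r(a)=\Gamma_r(\frac{k+a}2)/\Gamma_r(\frac a2)$. The following steps produce a draw from $\rho_v$.
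\begin{enumerate}
\item Draw $r$ with probability proportional to $e^{-r(p+k)}\dfrac{\gamma_r(r+2)}{\gamma_r(p+r+2)}\Phi_{K_r,r}(S_r)$.
\item Draw $P\sim\mathcal B_{K_r,r}(S_r)$, and let $B$ be its upper left $k\times k$ block.
\item Return $\Theta=DB+\sqrt v\,GB^{1/2}$, where $G\in\R^{p\times k}$ is standard Gaussian.
\end{enumerate}
\end{lemma}

\subsection{A Pfaffian formula and an urn scheme}
The map $P\mapsto\I-P$ gives $\Phi_{K,r}(S)=e^{\tr S}\Phi_{K,K-r}(-S)$, so it is enough to treat $1\le r\le K/2$. The constant for rank $r$ can be recovered from the one for rank one. Put $F(x)=x^{K/2-1}\Phi_{K,1}(xS)$ for $x>0$. Let $A(S)$ be the skew-symmetric matrix with entries
\begin{equation}\label{entries}
A_{ab}=\int_0^1\Bigl[F^{(a)}(1+t)F^{(b)}(1-t)-F^{(a)}(1-t)F^{(b)}(1+t)\Bigr]\frac{dt}t,\qquad 0\le a,b\le r-1 .
\end{equation}
If $r$ is odd, add a last row and column with $A_{ar}=-A_{ra}=F^{(a)}(1)$ and $A_{rr}=0$.

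\begin{theorem}\label{th_pf}
For $1\le r\le K/2$ we have $\Pf A(0)\ne0$, and for every symmetric $S$,
\[
\Phi_{K,r}(S)=\frac{\Pf A(S)}{\Pf A(0)} .
\]
\end{theorem}

To turn this into a sampler, we repeatedly add to $S$ a random matrix $uu\T$, with $u$ a unit vector drawn with density proportional to $\Phi_{K,r}(S+uu\T)$. As in a P\'olya urn, the directions already favoured are reinforced, while the Bingham law is preserved on average. After polynomially many steps a gap opens below the $r$-th eigenvalue. The law is then nearly Gaussian in suitable coordinates. Algorithm \ref{alg} gives the details.

\begin{theorem}\label{th_bing}
Let $S$ be symmetric and $0\le r\le K$. In time polynomial in the input length, $\|S\|$ and $\log(1/\varepsilon)$, one can
\begin{enumerate}
\item[(i)] compute deterministically, within $\varepsilon$, both $\log\Phi_{K,r}(S)$ and the mean of $\mathcal B_{K,r}(S)$;
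\item[(ii)] draw a projection whose law is within total variation distance $\varepsilon$ of $\mathcal B_{K,r}(S)$.
\end{enumerate}
\end{theorem}

\section{Discussion and conclusion}\label{sc_disc}
Two low-rank priors with the same kind of statistical guarantee can lie on opposite sides of the boundary of efficient computation. The spectral scaled Student prior gives an NP-hard problem in a model where least squares is easy. With the factor Student prior, the posterior mean, the posterior law of the rank and posterior draws are all available in polynomial time.

Our algorithms need high-precision arithmetic, and we have not optimized or tested them. Their cost is polynomial in $\|S\|$ rather than in $\log\|S\|$. Theorem \ref{th_hard} uses a design with unequal singular values, so the complexity of \eqref{student} for orthogonal designs is not settled here. Neither is the case where the dispersion matrix receives a prior of its own.

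\appendix
\section{Appendix: proofs}\label{sc_proofs}

\subsection{Preliminary lemmas}
We use two classical facts.

\begin{lemma}[de Bruijn \cite{debruijn}]\label{lm_db}
For integrable functions $w_0,\dots,w_{r-1}$ on $\R$,
\[
\int_{h_1<\dots<h_r}\det[w_a(h_l)]\,dh=\Pf\Bigl[\iint\sgn(h'-h)w_a(h)w_b(h')\,dh\,dh'\Bigr].
\]
For odd $r$, the matrix is bordered skew-symmetrically by the last column $(\int w_a)_a$.
\end{lemma}

\begin{lemma}[see {\cite[Chapter 7]{eaton}}]\label{lm_block}
Let $H$ be uniform among $K\times r$ matrices with orthonormal columns, and let $a+r\le K$. The block $W$ formed by $a$ given rows of $H$ has density proportional to $\det(\I_r-W\T W)^{(K-a-r-1)/2}$ on $\{\|W\|<1\}$.
\end{lemma}

The next two lemmas prepare the hardness proof. An instance of \emph{exact cover} consists of a finite set and $N$ triples of its elements, each element lying in one, two or three triples. Deciding whether some of the triples partition the set is NP-complete \cite[problem SP2]{gj}. Let $d$ be $N$ plus the number of elements. For $k\ge d$, view $\R^d$ as the first $d$ coordinates of $\R^k$, and let $J$ be the projection onto it.

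\begin{lemma}\label{lm_cover}
From such an instance one can build, in polynomial time, projections $Q_1,\dots,Q_{29}\preceq J$ with the following properties for all large $d$.
\begin{enumerate}
\item[(a)] If an exact cover exists, there are mutually orthogonal projections $P_i\preceq Q_i$ with $\sum_iP_i=J$.
\item[(b)] If mutually orthogonal projections $P_i$ of $\R^k$ satisfy $\sum_i\tr(Q_iP_i)\ge d-d^{-4}$ and $\sum_i\tr((\I-J)P_i)\le d^{-4}$, then an exact cover exists.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the coordinates of $\R^d$ by the elements and by the triples $s=1,\dots,N$. A triple meets at most six others, so we can give the triples seven colours with intersecting triples coloured differently. Let $y_s\in\R^4$ be the unit vector with positive entries, with $y_{s,1}^2=(1+s/N)/4$ and the other three entries equal. All its entries are at least $1/\sqrt6$. Let $O_s$ be an orthogonal matrix with first row $y_s\T$. Label its rows by $s$ and by the three elements of $s$. Its columns, extended by zeros, are vectors $w_{s,1},\dots,w_{s,4}\in\R^d$.

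For each colour $\chi$ and each $l\le4$, put $Q_{(\chi,l)}=\sum w_{s,l}w_{s,l}\T$, the sum being over the triples of colour $\chi$. These vectors have disjoint supports, so we obtain $28$ projections. Let $Q_{29}$ project onto the coordinates indexed by triples.

(a) Take the four vectors $w_{s,l}$ for each triple in the cover, and the coordinate vector of $s$ for every other triple. They form an orthonormal basis of $\R^d$. Grouping them by class gives the $P_i$.

(b) Let $P=\sum_iP_i$. Since $Q_i\preceq J$, we have $d-d^{-4}\le\tr(JP)\le d$ and $\tr P\le d+d^{-4}$. Hence
\[
\|P-J\|_F^2\le3d^{-4},\qquad\sum_i\|(\I-Q_i)P_i\|_F^2=\tr P-\sum_i\tr(Q_iP_i)\le2d^{-4}.
\]
So $\Psi=\sum_iQ_iP_iQ_i$ satisfies $\|\Psi-J\|_F=O(d^{-2})$.

For triples $s,s'$ of the same colour $\chi$, let $T_{ss'}=T_{s's}$ be the $4\times4$ diagonal matrix with entries $w_{s,l}\T P_{(\chi,l)}w_{s',l}$. Let $e$ be an element of $s'$. Only the classes $(\chi,l)$ contribute to $\Psi_{se}$, and $s'$ is the only triple of colour $\chi$ containing $e$. Thus $(O_{s'}T_{ss'}y_s)_e=\Psi_{se}=O(d^{-2})$. With $a_{ss'}=y_{s'}\T T_{ss'}y_s$, this fact and its symmetric counterpart read
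\begin{equation}\label{rigid}
T_{ss'}y_s=a_{ss'}y_{s'}+O(d^{-2}),\qquad T_{ss'}y_{s'}=a_{ss'}y_s+O(d^{-2}).
\end{equation}
The first coordinates give $a_{ss'}(y_{s,1}^2-y_{s',1}^2)=O(d^{-2})$. For $s\ne s'$ it follows that $a_{ss'}=O(1/d)$, and then $T_{ss'}=O(1/d)$. For $s=s'$, \eqref{rigid} gives $T_{ss}=a_{ss}\I+O(d^{-2})$. Because $P_{(\chi,l)}$ is a projection,
\[
(T_{ss})_{ll}=\|P_{(\chi,l)}w_{s,l}\|^2=\sum_{s'}(T_{ss'})_{ll}^2+O(d^{-4})=(T_{ss})_{ll}^2+O(1/d).
\]
So each $a_{ss}$ is within $O(1/d)$ of $0$ or $1$. For every element $e$, we also have $\sum_{s\ni e}a_{ss}=\Psi_{ee}+O(d^{-2})=1+O(d^{-2})$. The triples with $a_{ss}>1/2$ therefore form an exact cover.
\end{proof}

\begin{lemma}\label{lm_wells}
There are constants $0=t_1<\dots<t_{29}$, $b_1\ge2$, $b_2,\dots,b_{29}>0$ and $R\ge2$ such that
\[
h(z)=\log z+\sum_{j=1}^{29}\frac{b_j}{z+t_j}
\]
attains its minimum over $(0,\infty)$ exactly at the points $z_i=Ri$, $1\le i\le29$, and $h''(z_i)>0$.
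\end{lemma}

\begin{proof}
Let $\ell=29$ and $w(t)=\prod_{i\le\ell}(t+i)^{-2}$ on $(0,\infty)$. This weight has finite moments up to order $2\ell-2$. We use its Gauss--Radau rule. The polynomial of degree $\ell-1$ that is orthogonal to lower degrees for the weight $tw(t)$ has simple zeros $t_2<\dots<t_\ell$ in $(0,\infty)$. Put $t_1=0$. The interpolatory rule on these nodes is exact up to degree $2\ell-2$. Its weights are positive, since they are the integrals of the squared Lagrange polynomials. So there are $b_j>0$ with $\int_0^\infty f=\sum_jb_jf(t_j)$ whenever $f/w$ is a polynomial of degree at most $2\ell-2$.

The choice $f(t)=(t+i)^{-2}$ gives $h'(i)=0$. The choice $f(t)=(t+i)^{-1}-(t+i')^{-1}$ gives $h(i)=h(i')$. By Rolle's theorem, $h'$ has $\ell-1$ further zeros between these points. The numerator of $h'$ has degree $2\ell-1$, so these are all its zeros and they are simple. Since $h\to\infty$ at $0$ and at $\infty$, the points $1,\dots,\ell$ are the global minima and are nondegenerate. Finally, replacing $h(z)$ by $h(z/R)+\log R$ multiplies the $b_j$, the $t_j$ and the minimizers by $R$. Take $R$ to be a large integer.
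\end{proof}

The moments of $w$ are rational combinations of $1$ and logarithms of integers. The constants of Lemma \ref{lm_wells} can thus be computed to any number of digits in polynomial time.

\subsection{Proof of Theorem \ref{th_hard}}
We reduce from exact cover, with $d$ large. Constants may depend on $C$, $\sigma$ and $\kappa$.

\paragraph{The instance.} Put
\[
k=d^2,\qquad\epsilon=d^{-12},\qquad n_0=d^{50},\qquad p=n_0+29d,\qquad n=n_0^2p,\qquad\sigma_0^2=2\kappa\sigma^2\le1 .
\]
The Cauchy matrix $(1/(z_i+t_j))$ is invertible. So there are symmetric matrices $A_j=JA_jJ$ with $\|A_j\|\le c$ such that
\[
\mathcal A(z):=\sum_j\frac{A_j}{z+t_j}\qquad\text{satisfies}\qquad\mathcal A(z_i)=Q_i\quad\text{for all }i .
\]
Let $L_j\in\R^{d\times d}$ be the positive square root of the upper left block of $(b_j-\sigma_0^2\mathbf 1_{j=1})J-\epsilon A_j$. Its eigenvalues lie in $[1/c,c]$. The matrix $M^*$ consists of $n_0$ zero rows followed by the $29$ blocks $M_j^*=\sqrt{n_0}\,[L_j\ \ 0]\in\R^{d\times k}$. Let $X_0$ be the $p\times p$ diagonal matrix equal to $1$ on the first $n_0$ rows and to $(1+t_j)^{-1/2}$ on block $j$. Let $X$ consist of $n_0^2$ stacked copies of $X_0/(n_0\sqrt{2\kappa})$.

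The matrix $M^*$ has rank $d=\sqrt k$, the singular values of $X$ are constants, and $\|XM^*\|_\infty\le cn_0^{-1/2}$. So the instance is regular. The reduction draws $E$ and forms $Y$.

Averaging over the copies turns the quasi-likelihood into a constant multiple of
\[
\exp\Bigl(-\tfrac12\|Y_0-\Pi_{C'}(X_0M)\|_F^2\Bigr),\qquad C'=Cn_0\sqrt{2\kappa},\qquad Y_0=X_0M^*+E_0,
\]
where $E_0$ has independent $\mathcal N(0,\sigma_0^2)$ entries. Let $\widehat\Sigma_j$ be $n_0^{-1}$ times the Gram matrix of the rows of $X_0^{-1}Y_0$ in block $j$, the first $n_0$ rows being included for $j=1$. By Markov's inequality, with probability at least $0.99$ we have $\|Y_0\|_F^2\le cn_0k$, each of the $29$ blocks of $E_0$ has Frobenius norm at most $ck$, and
\begin{equation}\label{gram}
\bigl\|\widehat\Sigma_j-\bigl(b_jJ-\epsilon A_j+\sigma_0^2(\I-J)\mathbf 1_{j=1}\bigr)\bigr\|_F\le ck/\sqrt{n_0}\qquad\text{for all }j .
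\end{equation}
We work on this event.

\paragraph{Removing the clipping.} Under the Student prior, the rows of $M$ are independent $\mathcal N(0,\Gamma)$ given $\Gamma$, where $\Gamma^{-1}$ is Wishart with $k+2$ degrees of freedom and scale $\tau^{-2}\I$. In particular $\E\|M\|_F^2=pk\tau^2$, so $\|M\|_F^2\le2pk$ with prior probability at least $1/2$.

The clipped and unclipped likelihoods agree on $\Omega=\{\|X_0M\|_\infty\le C'\}$, which contains that ball. Their prior integrals over $\Omega$ are at least $e^{-cn_0k}$. Outside $\Omega$, both are at most $e^{-C'^2/8}$. So both posteriors give $\Omega^c$ mass at most $e^{-n_0}$, and they agree conditionally on $\Omega$. We therefore study the unclipped posterior. Rounding the input to $n$ binary digits changes the log-likelihood on $\Omega$ by an exponentially small amount, so we ignore it as well.

\paragraph{The posterior of $\Gamma$.} Put $R_j=((1+t_j)\I+\Gamma)^{-1}$. Integrating out $M$, the likelihood of $\Gamma$ is proportional to
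\begin{equation}\label{likG}
\exp\Bigl(-\frac{n_0}2\Bigl[\log\det(\I+\Gamma)+\sum_j\tr(\widehat\Sigma_jR_j)\Bigr]\Bigr)\prod_j(\det R_j)^{d/2}.
\end{equation}
Let $\tilde h=h-\min h$ and $g(z)=\log z-\sigma_0^2(1-1/z)$. The function $g$ is nonnegative on $[1,\infty)$ and bounded away from $0$ on $[3/2,\infty)$. Define
\[
H(\Gamma)=\tr\bigl(J\tilde h(\I+\Gamma)\bigr)+\tr\bigl((\I-J)g(\I+\Gamma)\bigr)\ge0,\qquad G(\Gamma)=\sum_j\tr(A_jR_j),
\]
and note that $|G|\le cd$. By \eqref{gram}, the bracket in \eqref{likG} is a constant plus $H-\epsilon G+O(k^2/\sqrt{n_0})$, uniformly in $\Gamma$.

Let $\Gamma_0=\sum_i(z_i-1)P_i$, with $P_i$ as in Lemma \ref{lm_cover}(a) if a cover exists. Otherwise let $\Gamma_0=(z_1-1)J$. In both cases $H(\Gamma_0)=0$, and in the first case $G(\Gamma_0)=\sum_i\tr(Q_iP_i)=d$.

Put $\zeta=n_0^{-1/2}$ and consider the box $\|\Gamma-\Gamma_0-2\zeta\I\|_\infty\le\zeta/k$. On it we have $\zeta\I\preceq\Gamma\preceq c\I$, and $H-\epsilon G$ is within $ck\zeta$ of its value at $\Gamma_0$. The prior density of $\Gamma$ is
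\[
\frac{(\tau^2/2)^{k(k+2)/2}}{\Gamma_k(\frac{k+2}2)}(\det\Gamma)^{-(2k+3)/2}e^{-\tau^2\tr(\Gamma^{-1})/2},
\]
so the box has prior mass at least $\exp(-ck^2\log n-k\sqrt{n_0})$. The last factor of \eqref{likG} is at most $1$ everywhere and at least $e^{-cdk}$ on the box. Comparing with the box, we get with posterior probability at least $1-e^{-\sqrt{n_0}}$,
\begin{equation}\label{conc}
H(\Gamma)-\epsilon G(\Gamma)\le-\epsilon G(\Gamma_0)+ck^2/\sqrt{n_0}=-\epsilon G(\Gamma_0)+cd^{-21}.
\end{equation}

\paragraph{The gap.} If a cover exists, \eqref{conc} gives $G(\Gamma)\ge d-cd^{-9}$.

Suppose that no cover exists. By \eqref{conc}, $H(\Gamma)\le cd^{-11}$. Let $(z,u)$ range over an orthonormal system of eigenpairs of $\I+\Gamma$, and let $P_i$ be the spectral projection onto the window $|z-z_i|\le1/2$. Since $g$ is bounded below on the windows, $\sum_i\tr((\I-J)P_i)\le cH(\Gamma)\le d^{-4}$. By Lemma \ref{lm_wells}, $\|\mathcal A(z)-Q_i\|\le c\,\tilde h(z)^{1/2}$ on window $i$, and $\|\mathcal A(z)\|\le c\,\tilde h(z)^{1/2}$ for $z\ge1$ outside the windows. As $G(\Gamma)=\sum u\T\mathcal A(z)u$ and $\sum\|Ju\|^2=d$, the Cauchy--Schwarz inequality gives
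\[
\Bigl|G(\Gamma)-\sum_i\tr(Q_iP_i)\Bigr|\le c\sum\|Ju\|^2\,\tilde h(z)^{1/2}\le c\sqrt{dH(\Gamma)}\le cd^{-5}.
\]
Lemma \ref{lm_cover}(b) now yields $G(\Gamma)\le d-d^{-4}+cd^{-5}$.

\paragraph{Reading $G$ from $M$.} Let $M_j$ and $\widehat Y_j$ be block $j$ of $M$ and of $X_0^{-1}Y_0$. Given $\Gamma$ and the data, $M_j$ is Gaussian with mean $\widehat Y_j-(1+t_j)\widehat Y_jR_j$ and row covariance at most $(1+t_j)\I$. Hence $M_j^*-M_j=(1+t_j)M_j^*R_j+\Xi_j$ with $\E\|\Xi_j\|_F\le ck$. The affine statistic
\[
\Lambda(M)=\sum_j\frac{\bigl\langle M_j^*-M_j,\ [L_j^{-1}\ \ 0]A_j\bigr\rangle}{(1+t_j)\sqrt{n_0}}
\]
therefore satisfies $\E|\Lambda(M)-G(\Gamma)|\le ck\sqrt{d/n_0}\le d^{-20}$ under the posterior.

Write $\Lambda$ as an affine function of at most $29dk$ entries of $XM$. Its coefficients are $O(\sqrt{n_0})$, and the reduction knows them. Evaluated at $\Pi_C(XM)$, this function is polynomially bounded and equals $\Lambda(M)$ on $\Omega$. Errors of $1/n$ in the entries change it by less than $d^{-20}$.

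Evaluate it on the output of task (i), or on $\Pi_C(XM)$ for the output $M$ of task (ii). Answer that a cover exists if the value exceeds $d-d^{-4}/2$. The answer is correct with probability at least $0.89-o(1)$, so exact cover is in BPP.\qed

\subsection{Proof of Theorem \ref{th_pf}}
We show that $\Phi_{K,r}(S)=c\Pf A(S)$. In this proof, $c$ denotes nonzero, possibly complex, numbers that depend only on $(K,r)$. The theorem follows by taking $S=0$.

Replacing $S$ by $S+s\I$ multiplies $\Phi_{K,r}$ by $e^{rs}$ and $F(x)$ by $e^{sx}$. By Leibniz's rule, $A(S)$ then changes by a unitriangular congruence, with a factor $e^{2s}$ on the entries \eqref{entries} and $e^s$ on the border. So its Pfaffian is also multiplied by $e^{rs}$. We may thus assume that $S$ is negative definite. Put $\Delta=\det(-S)$.

Let $G\in\R^{K\times r}$ have independent columns with density $c\Delta^{1/2}e^{g\T Sg}$. By polar coordinates, the squared norm of a column has density
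\[
\psi(x)=c\Delta^{1/2}F(x)\mathbf 1_{x>0}.
\]
Similarly, write $G=HT^{1/2}$ with $T=G\T G$. Lebesgue measure becomes $c(\det T)^{(K-r-1)/2}dT\,dH$, with $dH$ uniform. So $T$ has a density $f$ that is continuous on the positive definite cone, and
\[
f(\I)=c\Delta^{r/2}\Phi_{K,r}(S).
\]

We compute $f(\I)$ a second way. Let $\varphi(h)=\int e^{-ihx}\psi(x)dx$. The law of $G$ is invariant under rotations on the right. Hence $\E e^{-i\tr(WT)}=\prod_l\varphi(h_l)$ for every symmetric $W$ with eigenvalues $h_1,\dots,h_r$. Smooth $f$ with a Gaussian kernel and apply Fourier inversion. In terms of the ordered eigenvalues, $dW$ has density $c\prod_{l<l'}(h_{l'}-h_l)$, a Vandermonde determinant. This gives
\[
f(\I)=c\lim_{\eta\downarrow0}\int_{h_1<\dots<h_r}\det[w_a(h_l)]\,dh,\qquad w_a(h)=(ih)^a\varphi(h)e^{ih-\eta h^2},\quad0\le a\le r-1 .
\]
Apply Lemma \ref{lm_db}. Let $\psi_\eta$ be the function with Fourier transform $\varphi(h)e^{-\eta h^2}$. Then $\int w_a(h)e^{iht}dh=2\pi\psi_\eta^{(a)}(1+t)$, so the border entries are $2\pi\psi_\eta^{(a)}(1)$. Next use $\sgn(x)=\frac2\pi\int_0^\infty\sin(tx)\,dt/t$, whose partial integrals are uniformly bounded. By dominated convergence,
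\[
\iint\sgn(h'-h)w_a(h)w_b(h')\,dh\,dh'=c\int_0^\infty\Bigl[\psi_\eta^{(a)}(1+t)\psi_\eta^{(b)}(1-t)-\psi_\eta^{(a)}(1-t)\psi_\eta^{(b)}(1+t)\Bigr]\frac{dt}t .
\]

It remains to let $\eta\to0$. For $a\le r-1\le K/2-1$, the derivatives of $\psi$ of order less than $a$ are continuous at $0$. So the weak derivative $\psi^{(a)}$ is a function; it is bounded and decays exponentially. Thus $\psi_\eta^{(a)}\to\psi^{(a)}$ in $L^2(\R)$, which handles $t\ge1/2$. The convergence also holds in $C^1([1/2,3/2])$, which handles $t\le1/2$ and the border. The limiting integrand vanishes for $t>1$. We obtain $f(\I)=c\Delta^{r/2}\Pf A(S)$, and the two expressions for $f(\I)$ give the claim.\qed

\subsection{Proof of Theorem \ref{th_bing}}
The cases $r=0$ and $r=K$ are trivial, and by symmetry we assume $1\le r\le K/2$.

\paragraph{Part (i).} Write $\Phi_{K,1}(xS)=\sum_j\phi_jx^j$, so that $|\phi_j|\le\|S\|^j/j!$. Let $\det(\I-xS)^{-1/2}=\sum_jg_jx^j$. This is the moment generating function of $g\T Sg/2$ for a standard Gaussian vector $g$. Separating the norm of $g$ from its direction gives
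\[
\phi_j=\frac{g_j}{\frac K2(\frac K2+1)\cdots(\frac K2+j-1)},\qquad g_0=1,\qquad 2j\,g_j=\sum_{i=1}^j\tr(S^i)\,g_{j-i}.
\]
For rational $S$, these are rationals of polynomial length.

Insert $F(x)=\sum_j\phi_jx^{K/2-1+j}$ in \eqref{entries}. The integrals that arise have exponents $\mu,\nu\ge0$ in $K/2+\mathbb Z$. They are antisymmetric in $(\mu,\nu)$, and for $\mu\ge\nu$,
\[
\int_0^1\bigl[(1+t)^\mu(1-t)^\nu-(1-t)^\mu(1+t)^\nu\bigr]\frac{dt}t=\sum_{l\text{ odd}}\binom{\mu-\nu}l\,\mathrm B\Bigl(\frac l2,\nu+1\Bigr)\le2^{\mu-\nu},
\]
where $\mathrm B$ is the beta function. The integrand is nonnegative. The value is an explicit rational for even $K$, and $\pi$ times an explicit rational for odd $K$.

The term $(i,j)$ in the series for $A_{ab}$ is thus at most $|\phi_i\phi_j|(K+i)^K(K+j)^K2^{K+i+j}$ in absolute value. This justifies termwise integration. It also shows that, for some $B$ polynomial in $K$ and $\|S\|$, the entries of $A(S)$ are at most $2^B$, and keeping only $i,j\le N$ changes them by at most $2^{B-N}$. The same holds for the border.

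By Theorem \ref{th_pf}, $\Phi_{K,r}(S)^2=\det A(S)/\det A(0)$, and the powers of $\pi$ cancel in this ratio. The denominator is then a nonzero rational of length polynomial in $K$. Also $\Phi_{K,r}(S)\ge e^{-r\|S\|}$. So a polynomial $N$ gives $\log\Phi_{K,r}(S)$ within $\varepsilon$.

The mean of $\mathcal B_{K,r}(S)$ is the gradient of $\log\Phi_{K,r}$. The second derivative in a direction of unit Frobenius norm is a variance, and is at most $r$. Finite differences therefore give the mean.

\paragraph{Part (ii): the urn.} Let $P\sim\mathcal B_{K,r}(S)$. Given $P$, let $u_1,u_2,\dots$ be independent unit vectors with density proportional to $e^{u\T Pu}$. The normalizing constant of this density does not depend on $P$. Put $S_t=S+\sum_{i\le t}u_iu_i\T$. By Bayes' formula, $P$ has law $\mathcal B_{K,r}(S_t)$ given $u_1,\dots,u_t$. Given the same variables, $u_{t+1}$ has density proportional to
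\[
\Phi_{K,r}(S_t+uu\T)/\Phi_{K,r}(S_t)\in[1,e].
\]
So the sequence $(u_t)$ can be simulated without knowing $P$, by rejection from the uniform law with acceptance probability at least $1/e$. A draw from $\mathcal B_{K,r}(S_T)$ then has marginal law $\mathcal B_{K,r}(S)$. We take $T=\lceil cK^6(K+\|S\|+\log(1/\varepsilon))\rceil$ with $c$ large.

By symmetry, $\E[u_1u_1\T\mid P]=aP+b(\I-P)$ for some numbers $a,b$. For uniform $u$, the variable $\beta=u\T Pu$ has mean $r/K$ and variance $2r(K-r)/(K^2(K+2))$. Moreover $\mathrm{Cov}(\beta,e^\beta)\ge\mathrm{Var}(\beta)$. Hence
\[
a-b=\frac K{r(K-r)}\,\frac{\mathrm{Cov}(\beta,e^\beta)}{\E e^\beta}\ge\frac2{eK(K+2)}\ge\frac1{3K^2}.
\]
By Hoeffding's inequality, with probability at least $1-\varepsilon/4$, every entry of $\sum_{i\le T}u_iu_i\T$ is within $T/(24K^3)$ of its conditional mean. By Weyl's inequality, the eigenvalues $s_1\ge\dots\ge s_K$ of $S_T$ then satisfy
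\begin{equation}\label{gap}
s_r-s_{r+1}\ge\frac T{3K^2}-\frac T{12K^2}-2\|S\|\ge\frac T{8K^2},\qquad s_1-s_K\le4T .
\end{equation}

\paragraph{Part (ii): the last step.} Work in an eigenbasis of $S_T$. For $W=(W_{ji})_{i\le r<j}$ with $\|W\|<1$, let $P(W)$ project onto the columns of the matrix with blocks $(\I-W\T W)^{1/2}$ and $W$. A uniform frame has blocks $O(\I-W\T W)^{1/2}$ and $W$, where $O$ is uniform orthogonal and independent of $W$. Its span is that of $P(WO\T)$, and $WO\T$ has the law of $W$. By Lemma \ref{lm_block}, the uniform law on projections has density proportional to $\det(\I-W\T W)^{-1/2}$ in this chart.

The diagonal blocks of $P(W)$ are $\I-W\T W$ and $WW\T$. So $\mathcal B_{K,r}(S_T)$ has density proportional to
\begin{equation}\label{chart}
\exp\Bigl(-\sum_{i\le r<j}(s_i-s_j)W_{ji}^2\Bigr)\det(\I-W\T W)^{-1/2}.
\end{equation}

We have $\|P(W)-P(0)\|_F^2=2\|W\|_F^2$. For $x\le1$, the projections of rank $r$ are covered by at most $(3\sqrt K/x)^{K^2}$ Frobenius balls of radius $x$ centered at such projections, and these balls have equal uniform measure. Hence $\{\|W\|_F^2\le1/(4T)\}$ has uniform measure at least $(18KT)^{-K^2/2}$. Under \eqref{gap}, the law \eqref{chart} therefore gives $\{\|W\|_F^2>1/2\}$ mass at most
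\[
e^{1-T/(16K^2)}(18KT)^{K^2/2}\le\varepsilon/4 .
\]
On the complement, $1\le\det(\I-W\T W)^{-1/2}\le\sqrt2$. We sample \eqref{chart} restricted to that set by rejection from its Gaussian factor. Under this proposal $\E\|W\|_F^2\le1/4$, so the acceptance probability is at least $1/3$.

Finally, we stop each rejection loop after $c\log(T/\varepsilon)$ trials, and compute the acceptance probabilities by part (i) with precision $(\varepsilon/T)^2/c$. If a loop or \eqref{gap} fails, we return any projection. The total error is at most $\varepsilon$.\qed

\subsection{Proof of Lemma \ref{lm_red} and Theorem \ref{th_easy}}
Let $a\ge r$, and let $G_1\in\R^{k\times r}$ and $G_2\in\R^{a\times r}$ be independent standard Gaussian matrices. Integrating the Gaussian density against the Wishart density shows that $V=G_1(G_2\T G_2)^{-1/2}$ has density
\begin{equation}\label{matt}
\pi^{-kr/2}\gamma_r(a)\det(\I+V\T V)^{-(k+a)/2}.
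\end{equation}
Moreover,
\[
B:=V(\I+V\T V)^{-1}V\T=G_1(G_1\T G_1+G_2\T G_2)^{-1}G_1\T
\]
is the upper left block of a uniform projection of rank $r$ in $\R^{k+a}$.

The prior of $V$ is \eqref{matt} with $a=r+2$. Integrating $U$ out of the likelihood gives
\[
e^{-\|D\|_F^2/(2v)}\det(\I+V\T V)^{-p/2}\exp\bigl(\tr(D\T DB)/(2v)\bigr).
\]
The determinant turns the prior density into $\gamma_r(r+2)/\gamma_r(p+r+2)$ times the density \eqref{matt} with $a=p+r+2$. The last factor is $e^{\tr(S_rP)}$. This proves steps 1 and 2 of the lemma. Given $V$, the rows of $\Theta$ are a priori independent $\mathcal N(0,vVV\T)$. Their posterior means form $DB$ and their posterior covariance is $vB$, which is step 3.

For Theorem \ref{th_easy}, note that $K_r\le2(p+k)$ and $\|S_r\|=\|D\|^2/(2v)$. Theorem \ref{th_bing}(i) gives the probabilities of the ranks and the posterior mean $D\,\E[B]$. Theorem \ref{th_bing}(ii) carries out step 2. It suffices to compute $D$ to polynomially many digits, because $\log\Phi_{K,r}$ and its gradient are $r$-Lipschitz.\qed

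\subsection{Proof of Theorems \ref{th_stat} and \ref{th_imc}}
Let $\Theta^*$ correspond to $M^*$, and put $\Xi=D-\Theta^*$ and $\eta=\delta/12$. We first prove both bounds on the event
\begin{equation}\label{event}
\|\Xi\|^2\le\eta v(p+k).
\end{equation}

Fix $\bar\Theta$ of rank $\bar r$, and put $b=\|\bar\Theta-\Theta^*\|_F$ and $\bar d=\bar r(p+k)$. For $\Theta$ of rank at most $r$, put $x=\|\Theta-\Theta^*\|_F$ and
\[
\ell(\Theta)=\|D-\Theta\|_F^2-\|D-\bar\Theta\|_F^2=x^2-b^2-2\langle\Xi,\Theta-\bar\Theta\rangle .
\]
The matrix $\Theta-\bar\Theta$ has rank at most $r+\bar r$, so
\begin{equation}\label{cross}
2|\langle\Xi,\Theta-\bar\Theta\rangle|\le2\|\Xi\|\sqrt{r+\bar r}\,(x+b)\le2\eta(x^2+b^2)+v(p+k)(r+\bar r).
\end{equation}
The prior probability of $r$ is at most $e^{-r(p+k)}$. Hence
\[
\int\exp\Bigl(\frac{(1-2\eta)x^2-\ell}{2v}\Bigr)d\pi_v\le2\exp\Bigl(\frac{(1+2\eta)b^2}{2v}+\frac{\bar d}2\Bigr).
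\]
Let $\mathcal U$ be the event that $r=\bar r$ and $\|\Theta-\bar\Theta\|_F^2\le\eta v\bar d$. On $\mathcal U$ we have $x^2\le(1+\eta)b^2+2v\bar d$, and \eqref{cross} gives $\ell\le(5\eta+2\eta^2)b^2+5v\bar d$. Therefore
\begin{equation}\label{mgf}
\int\exp\Bigl(\frac{(1-2\eta)x^2}{2v}\Bigr)d\rho_v\le\frac2{\pi_v(\mathcal U)}\exp\Bigl(\frac{(1+7\eta+2\eta^2)b^2}{2v}+3\bar d\Bigr).
\end{equation}

We now bound $\pi_v(\mathcal U)$ from below. The rank $\bar r$ has prior probability at least $e^{-\bar d}/2$, which settles $\bar r=0$. Otherwise write $\bar\Theta=\sqrt v\,\bar U\bar V\T$ with $\bar U\T\bar U=\I$, and put $s=2+\|\bar\Theta\|_F/\sqrt v$. Suppose that all entries of $U-\bar U$ and $V-\bar V$ are at most $\sqrt\eta/(ks)$ in absolute value. Then $\|V\|_F\le s-1$, and
\[
\|UV\T-\bar U\bar V\T\|_F\le\|U-\bar U\|_F\|V\|_F+\|V-\bar V\|_F\le\sqrt{\eta\bar d}.
\]
So this box lies in $\mathcal U$. The gamma function increases on $[3/2,\infty)$, so $\gamma_{\bar r}(\bar r+2)\ge1$. By \eqref{matt}, the density of $(U,V)$ on the box is at least $(cs^2)^{-\bar d}$. It follows that
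\[
-\log\pi_v(\mathcal U)\le c\,\bar d\log(ks/\delta)+\log2 .
\]

Since $1+7\eta+2\eta^2\le(1+\delta)(1-2\eta)$, the infimum of \eqref{mgf} over $\bar\Theta$ gives $\int e^{ax^2}d\rho_v\le e^{a\mathcal R}$, with $a=(1-2\eta)/(2v)\ge1/(3v)$. Jensen's inequality yields the bound for the mean, and Markov's inequality yields the contraction.

It remains to check \eqref{event}. In Theorem \ref{th_stat}, $y\T\Xi z$ is $\sigma^2$-sub-Gaussian for unit vectors $y,z$. The norm $\|\Xi\|$ is at most twice the maximum of $y\T\Xi z$ over $1/4$-nets of sizes $9^p$ and $9^k$. So, with probability at least $1-e^{-(p+k)}$,
\[
\|\Xi\|^2\le8(1+\log9)\sigma^2(p+k)\le26\sigma^2(p+k)\le\eta v(p+k).
\]

In Theorem \ref{th_imc}, the row and column indices are independent. This gives $\|XMZ\|_{F,\Pi}=\|\Theta\|_F$ and $\E D=\Theta^*$. It also shows that $W_t=\tilde x_{i_t}\tilde z_{j_t}\T$ satisfies $\E W_tW_t\T=k\I$ and $\E W_t\T W_t=p\I$, while $\|W_t\|\le\omega$. Apply the bounded matrix Bernstein inequality to the centered sum of the $(XM^*Z)_{\mathcal I_t}W_t$, and the sub-exponential one to the sum of the $\mathcal E_tW_t$, after symmetric dilation \cite[Theorems 6.1 and 6.2]{tropp}. With probability at least $1-\alpha$,
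\[
\|\Xi\|\le c(C+\sigma)\sqrt{\frac{(p+k)L}m}+c(C+\xi)\frac{\omega L}m\le c(C+\sigma+\xi)\sqrt{\frac{(p+k)L}m}.
\]
This is \eqref{event} for $c_2$ large. The proof of Theorem \ref{th_easy} uses only the form \eqref{post}, so it applies unchanged.\qed

\section{Comments on algorithm implementation}\label{sc_impl}
On a machine with finite precision the output is discrete, so closeness must be understood through a coupling. Round the random inputs and the arithmetic to polynomially many digits. The acceptance probabilities in the first loop change by exponentially small amounts, because $\log\Phi_{K,r}$ is Lipschitz. The computed spectral decomposition is exponentially close to an exact one of a nearby matrix, whose Bingham law is close in total variation. The maps $W\mapsto P(W)$ and $B\mapsto B^{1/2}$ are H\"older continuous. The output can therefore be coupled to lie within $\varepsilon$ of an exact draw with probability at least $1-2\varepsilon$.

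\begin{algorithm}[ht]
\caption{Sampling from $\mathcal B_{K,r}(S)$}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input}: $S$, $r$, $\varepsilon$.
\State \textbf{Parameters}: $T=\lceil cK^6(K+\|S\|+\log(1/\varepsilon))\rceil$.
\For{$t=1$ to $T$}
\State Draw uniform unit vectors $u$ until one is accepted, with probability $\Phi_{K,r}(S+uu\T)/(e\,\Phi_{K,r}(S))$.
\State $S\gets S+uu\T$.
\EndFor
\State Diagonalize $S$, with eigenvalues $s_1\ge\dots\ge s_K$.
\State Draw matrices $W$ with independent entries $W_{ji}\sim\mathcal N\bigl(0,\frac1{2(s_i-s_j)}\bigr)$, $i\le r<j$, until one is accepted, with probability $\mathbf 1\{\|W\|_F^2\le1/2\}\,(2\det(\I-W\T W))^{-1/2}$.
\State \textbf{Output}: $P(W)$, expressed in the original basis.
\end{algorithmic}
\end{algorithm}

\end{document}
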